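\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rE}{{\rm E}}
\newcommand{\rI}{{\rm I}}
\newcommand{\rT}{{\rm T}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pe}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\proof}{\noindent{\sc Proof}.~}

\newtheorem{theo}{\bf\sffamily Theorem}
\newtheorem{prop}{\bf\sffamily Proposition}
\newtheorem{coro}{\bf\sffamily Corollary}
\newtheorem{lemma}{\bf\sffamily Lemma}
\newtheorem{rem}{\bf\sffamily Remark}

\begin{document}
\title{\sffamily\bfseries A sharp stability threshold for Gate Control circuits with nonincreasing memory kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
We study the Volterra equations from which the Britton--Skevington model of the Gate Control Theory of Pain is derived. Each synapse applies a bounded nondecreasing Lipschitz function to a potential and averages the result against a bounded nonincreasing kernel of unit mass. For series-parallel negative feedback circuits with at least two blocks in series, we determine exactly which bounds on the slopes force global stability for all such kernels and nonlinearities. The worst case is linear, with rectangular kernels. For a loop of $n\ge2$ cells the condition is that the product of the slope bounds be less than $\big(\pi/(n\sin(\pi/n))\big)^n$. This constant takes the place of $\sec^n(\pi/n)$ in the classical secant criterion, and equals $\pi^2/4$ for the two-cell gate. We also prove that the two-cell gate is globally stable at every gain if both kernels are convex and one is strictly convex on an interval. With positive definite kernels, in contrast, it can have a periodic solution although its stationary state is linearly stable for every constant stimulus.
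\end{abstract}

\section{Introduction and some preliminaries}

This paper asks when a pain gate can produce a rhythm under a steady stimulus. The gate was proposed by R. Melzack and P.D. Wall \cite{MW} and modeled by N.F. Britton and S.M. Skevington \cite{BS}, and a mid-brain potential was added in \cite{BCS}. G. D\'{\i}az and J.I. D\'{\i}az \cite{DD} recently studied its stationary state and an associated control problem. At the end of their Section 3 they recall, following \cite{BS}, that the local stability of this state leaves room for oscillating solutions, which would represent rhythmic pain.

The derivation of the model (see \cite{An} and \cite[Section 2]{DD}) leads to the equations
\begin{equation}
V_k(t)=b_k(t)+\sum_{e\to k}\alpha_e\int_0^\infty h_e(s)\,G_e\big(V_{j(e)}(t-s)\big)\,ds .
\label{eq:model}
\end{equation}
Here $V_k$ is the potential of the cell $k$ and $b_k$ is its input. The sum runs over the synapses $e$ ending at $k$. The synapse $e$ starts at the cell $j(e)$ and has a sign $\alpha_e=\pm1$, a nondecreasing response $G_e$ of slope at most $\ell_e$, and a nonincreasing kernel $h_e$ of unit mass. The differential systems of \cite{BS,DD} come from the special choice $h_e(s)=\tau_k^{-1}e^{-s/\tau_k}$. With that choice the two-cell gate is a planar system of negative divergence, and Bendixson's criterion excludes rhythms. We keep the general kernels.

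Our main result, Theorem \ref{th:main}, concerns circuits formed by closing up two series-parallel blocks so that every cycle is negative. This class contains all negative loops of at least two cells and the feedback circuits of both models in \cite{DD}. Put
\begin{equation}
\Omega=\Big\{re^{i\theta}:\ 0\le\theta\le\pi,\ 0\le r\le\frac{\sin\theta}{\theta}\Big\},\qquad
P(z)=\sum_{\text{cycles }\gamma}\ \prod_{e\in\gamma}\ell_ez_e,
\label{eq:Omega}
\end{equation}
\begin{equation}
\varrho=\max\big\{t\ge0:\ P(z)=-t\text{ for some choice of }z_e\in\Omega\big\}.
\label{eq:rho}
\end{equation}
We prove that \eqref{eq:model} is globally stable for all bounded kernels and responses as above if and only if $\varrho<1$. For a single loop of $n\ge2$ cells this reads
\begin{equation}
\ell_1\cdots\ell_n<L_n\doteq\left(\frac{\pi/n}{\sin(\pi/n)}\right)^n .
\label{eq:cosecant}
\end{equation}
In particular $L_2=\pi^2/4$ and $L_3=1.768\ldots$

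The closest earlier result is the secant criterion $\ell_1\cdots\ell_n<\sec^n(\pi/n)$ for exponential kernels, whose thresholds are $\infty$ for $n=2$ and $8$ for $n=3$. It is due to Tyson and Othmer \cite{TO} and Thron \cite{Th}. Sontag \cite{So} and Arcak and Sontag \cite{AS} extended it to nonlinear output strictly passive units. Pates \cite{Pa} unified it with the small gain theorem for linear units, and \cite{CFS,CC} give geometric versions in terms of gains and angles. A synapse with a nonincreasing kernel need not be passive, since its phase lag can approach $\pi$, and the small gain theorem gives only $\ell_1\cdots\ell_n<1$. For a single inhibitory cell, Londen \cite{Lo} proved convergence with any nonincreasing kernel and any gain. For two cells, local stability with particular kernels is studied in \cite{NWE}. We know of no earlier sharp global criterion for general nonincreasing kernels and two or more cells.

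Theorem \ref{th:main} has the form of Kalman's conjecture \cite{Ka}: the linear systems in a class decide the stability of the nonlinear ones. That conjecture is false for a fixed linear part \cite{Fi}, and Theorem \ref{th:hidden} shows that it fails already for the two-cell gate with a fixed nonincreasing kernel. For our circuits it becomes true when the kernels range over their whole class. The reason is Theorem \ref{th:synapse}: in terms of time derivatives, a nonlinear synapse obeys the same optimal circle bounds as the linear ones.

Section 2 fixes the assumptions and describes the circuits. Section 3 proves the estimate for one synapse, and Section 4 the main theorem. Section 5 examines how the shape of the kernels decides the existence of rhythms. It includes a version with two nonlinearities of the theorem of Levin and Nohel \cite{LN} on convex kernels.

\section{On the mathematical model}

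There are finitely many cells and synapses, and the \emph{gains} $\ell_e>0$ are given. We assume:
\begin{itemize}
\item[(H)] $h_e:(0,\infty)\to[0,\infty)$ is bounded and nonincreasing, and $\int_0^\infty h_e=1$.
\item[(G)] $G_e:\R\to\R$ is bounded, nondecreasing and $\ell_e$-Lipschitz.
\item[(I)] The input $b(t)$, $t\ge0$, and the history $V(t)$, $t<0$, are bounded and measurable.
\end{itemize}
Successive approximations give a unique solution of \eqref{eq:model} for $t\ge0$, and it is bounded. Kernels are extended by zero to $s\le 0$. A kernel $a^{-1}{\bf 1}_{(0,a)}$ is called \emph{rectangular}.

We say that \eqref{eq:model} is \emph{globally stable} if for each constant input $b^*$ it has a unique stationary state $V^*$, all solutions satisfy
\begin{equation}
\sup_{t\ge0}|V(t)-V^*|\le C\Big(\sup_{t<0}|V(t)-V^*|+\sup_{t\ge0}|b(t)-b^*|\Big)
\label{eq:iss}
\end{equation}
with $C$ independent of the history and of $b$, and $V(t)\to V^*$ whenever $b(t)\to b^*$. This covers, for instance, bang-bang stimuli with finitely many switchings.

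A \emph{block} is a directed graph with an entrance cell and an exit cell, built as follows. One synapse between two distinct cells is a block. Two blocks joined in series (the exit of the first is the entrance of the second) or in parallel (common entrance and common exit) form a block. A \emph{series-parallel circuit} consists of two blocks $\cA$ and $\cB$, the exit of each being the entrance of the other, with signs whose product along every directed cycle is $-1$.

Let $o$ be the entrance of $\cA$. All simple paths from $o$ to a cell $k\ne o$ have the same sign $\varepsilon_k$, since one path from $k$ to $o$ completes each of them to a cycle. Put $\varepsilon_o=1$. Replacing $V_k$ by $\varepsilon_kV_k$ and $G_e(y)$ by $\varepsilon_{j(e)}G_e(\varepsilon_{j(e)}y)$, we may assume that $\alpha_e=-1$ exactly when $e$ ends at $o$. A stationary state is then determined by $V_o$, which solves $V_o+F(V_o)=b_o^*$ with $F$ continuous and nondecreasing. Hence it exists and is unique.

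\begin{rem}\label{rem:gates}\rm
In the notation of \cite{DD}, the two-cell gate is
\begin{equation}
V_\rI=b_\rI+h_1*G_1(V_\rT),\qquad V_\rT=b_\rT-h_2*G_2(V_\rI),
\label{eq:gate}
\end{equation}
with $G_1=g_{d\rI}\circ\varphi\circ f_\rT$ and $G_2=g_{\rI\rT}\circ f_\rI$. The fiber frequencies, the cognitive control and the excitatory potential $V_\rE$ receive no feedback from these cells and are absorbed in $b$. In the mid-brain gate of \cite{BCS}, $\cA$ is the synapse $\rT\to m$, and $\cB$ is $m\to\rT$ in parallel with $m\to\rI\to\rT$. In both models $b$ converges if the fiber frequencies and $V_\rE$ do. \fin
\end{rem}

An \emph{entire solution} is a bounded measurable function satisfying \eqref{eq:model} on all of $\R$ with a constant input. It is Lipschitz, because the kernels have bounded variation.

\begin{lemma}\label{le:liouville}
Fix a series-parallel circuit, its gains, and kernels satisfying {\rm(H)}. Suppose that, for all responses satisfying {\rm(G)}, every entire solution is constant. Then \eqref{eq:model} is globally stable for all such responses.
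\end{lemma}
\proof By translation assume $V^*=0$, $b^*=0$ and $G_e(0)=0$. If \eqref{eq:iss} fails, there are solutions $V^p$ with $M_p=\sup_{t\ge0}|V^p|>0$ whose histories and inputs are bounded by $M_p/p$. Choose $t_p\ge0$ with $|V^p(t_p)|\ge M_p/2$ and put
$$
W^p=\frac{V^p(t_p+\cdot)}{M_p},\qquad G^p_e(y)=\frac{G_e(M_py)}{M_p},\qquad
X^p_k=\sum_{e\to k}\alpha_e\,h_e*G_e^p(W^p_{j(e)}).
$$
The $X^p$ are uniformly bounded and uniformly Lipschitz on $\R$. Also $|W^p-X^p|=O(1/p)$ on $\R$: this follows from the equation for $t\ge-t_p$, and both terms are $O(1/p)$ for $t<-t_p$.

Along a subsequence, $W^p\to W$ locally uniformly and $G^p_e\to G_e^\infty$ uniformly on $[-1,1]$. Extended by constants, the $G_e^\infty$ satisfy (G) and vanish at $0$, and $W$ is an entire solution for them with zero input. So $W$ is stationary, and therefore $W=0$. This contradicts $|W(0)|\ge1/2$.

If $b(t)\to0$, the same compactness argument without rescaling shows that every limit of $V(t_p+\cdot)$ with $t_p\to\infty$ is zero. \fin

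\section{A sharp estimate for a single synapse}

Let $z=re^{i\theta}$ with $r>0$, and let $0<\psi<\theta$ and $\theta+\psi<\pi$. We denote by $D(z,\psi)$ the closed disc with real center whose boundary passes through $z$ with outer normal $e^{i(\theta+\psi)}$. Its center and radius are determined by
$$
z=c+Re^{i(\theta+\psi)},\qquad c=\frac{r\sin\psi}{\sin(\theta+\psi)},\qquad R=\frac{r\sin\theta}{\sin(\theta+\psi)}>c .
$$
A pair $(v,Z)$ in a real Hilbert space \emph{obeys} this disc if $\|Z-cv\|\le R\|v\|$. Expanding the squares, with $W=Z/r$, this is equivalent to
\begin{equation}
\cot\psi\,\big(\|W\|^2-\|v\|^2\big)+E_\theta(v,W)\le0,
\label{eq:disc}
\end{equation}
where
$$
E_\theta(v,W)=\frac{(\|v\|^2+\|W\|^2)\cos\theta-2\pe vW}{\sin\theta}.
$$
The strict inequalities are also equivalent.

For $0<\theta<\pi$ set
$$
\zeta(\theta)=\frac{\sin\theta}{\theta}e^{i\theta},\qquad \Psi(\theta)=\arctan\Big(\frac1\theta-\cot\theta\Big).
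$$
The function $\Psi$ is strictly increasing, with $\Psi(0+)=0$. Let $\theta_*$ solve $\theta_*+\Psi(\theta_*)=\pi$. Since $\Psi(3\pi/4)>\pi/4$, we have $\theta_*<3\pi/4$. The disc $D(\zeta(\theta),\Psi(\theta))$ is tangent to $\partial\Omega$ at $\zeta(\theta)$. We call a pair \emph{admissible} if it obeys these discs for all $0<\theta<\theta_*$.

We need two lemmas. The first is a positivity property of the kind used in \cite{LN} and in the multiplier theory of O'Shea, Zames and Falb \cite{OS,ZF}.

\begin{lemma}\label{le:triangle}
Let $y:\R\to\R$ be Lipschitz with $y'$ compactly supported. Let $F,G$ be nondecreasing and Lipschitz, $u=G(y)$, $w=F(y)$, and $k_a(s)=(1-s/a)_+$ for $s>0$. Then
\begin{equation}
\int_\R w'\,(k_a*u')\,dt=\frac1a\int_\R\int_{y(s)}^{y(s+a)}\big(G(\eta)-G(y(s))\big)\,dF(\eta)\,ds\ge0 .
\label{eq:triangle}
\end{equation}
\end{lemma}
\proof We have $(k_a*u')(t)=a^{-1}\int_{t-a}^t(u(t)-u(s))\,ds$. By Fubini's theorem the left side equals $a^{-1}\int_\R\int_s^{s+a}(u(t)-u(s))w'(t)\,dt\,ds$, and we substitute $\eta=y(t)$. By monotonicity the inner integral in \eqref{eq:triangle} is nonnegative for either order of its limits. \fin

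The second is an elementary inequality. For $x=\omega^2$ and $a_k=k^2\pi^2$ put
$$
T(x)=\omega\cot\omega,\qquad U(x)=\frac{1-T(x)}{x}=\sum_{k\ge1}\frac{2}{a_k-x}.
$$
Differentiation gives $2T'=TU-1$. Fix $0<\theta<\theta_*$ and write $x_0=\theta^2$, $T_0=T(x_0)$, $U_0=U(x_0)$ and
$$
B_0=-T'(x_0)=\frac{1-U_0T_0}{2}=\sum_{k\ge1}\frac{2a_k}{(a_k-x_0)^2}\ge U_0\ge\frac13,
$$
$$
\lambda=\frac1{2B_0},\qquad q=\lambda-T_0=\lambda U_0(x_0+T_0^2)>0,\qquad m=q\lambda,\qquad \sigma=mU_0 .
$$
Since $\tan\Psi(\theta)=\theta U_0$, the inequality $\theta+\Psi(\theta)<\pi$ says that $U_0T_0>-1$, that is, $\lambda>1/2$. From $\lambda U_0T_0=\lambda-1$ and $\lambda U_0\le1/2$ we get
\begin{equation}
0<\sigma=1-\lambda+\lambda^2U_0\le1-\frac\lambda2 .
\label{eq:sigma}
\end{equation}

\begin{lemma}\label{le:Phi}
Let $x>0$ be different from all $a_k$, and put $\delta=T(x)-T_0$ and $d=x-x_0$. Then
$$
\Phi(x)\doteq(1-\sigma^2)\delta^2+2\lambda\delta+d-m^2x\big(U(x)-U_0\big)^2\ge0 .
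$$
\end{lemma}
\proof {\sc Step 1: bounds on the constants.} Put $\xi=x_0/\pi^2<9/16$ and
$$
J=U_0(\pi^2-x_0)=\sum_{k\ge1}\frac{2(1-\xi)}{k^2-\xi}.
$$
Comparing the series term by term, we obtain
$$
3.28-1.28\,\xi\le2+(1-\xi)\Big(\frac{\pi^2}3-2\Big)\le J\le\frac{\pi^2}3,
$$
$$
B_0\ge\frac2{\pi^2}\sum_{k\ge1}\Big(\frac1{k^2}+\frac{2\xi}{k^4}\Big)\ge\frac{1+1.3\,\xi}{3}.
$$
Hence
$$
\frac\lambda4+\frac2J\le\frac{0.375}{1+1.3\,\xi}+\frac{2}{3.28-1.28\,\xi}<1 .
$$
Indeed, the middle expression is convex in $\xi$, is less than $0.985$ at $0$, and is less than $0.998$ at $9/16$. Together with \eqref{eq:sigma} this gives
\begin{equation}
\sigma^2+\frac{2\lambda}{J}\le1-\lambda\Big(1-\frac\lambda4-\frac2J\Big)<1 .
\label{eq:first}
\end{equation}

If $\theta\le\pi/2$, then $1\le\lambda\le3/2$, so $\sigma\le1/2$ and $m=\sigma/U_0\le3/2$. If $\theta>\pi/2$, then $1/2<\lambda<1$ and $4/\pi^2<U_0<U(9\pi^2/16)<2/3$. For fixed $U_0$, the expressions $\sigma=1-\lambda+\lambda^2U_0$ and $m=(1-\lambda)/U_0+\lambda^2$ are convex in $\lambda$. Evaluating at $\lambda=1/2$ and $\lambda=1$ gives $\sigma\le2/3$ and $m\le\pi^2/8+1/4<3/2$. Thus
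\begin{equation}
A_2\doteq1-\sigma^2-\frac{m^2}{\pi^2}\ge
\begin{cases}0.52&\text{if }\theta\le\pi/2,\\ 0.32&\text{if }\theta>\pi/2.\end{cases}
\label{eq:second}
\end{equation}

{\sc Step 2: $x<\pi^2$.} We may assume $d\neq0$. We have $\delta=-Bd$ and $U-U_0=Sd$, where
$$
B=\sum_{k\ge1}\frac{2a_k}{(a_k-x)(a_k-x_0)},\qquad S=\sum_{k\ge1}\frac{2}{(a_k-x)(a_k-x_0)} .
$$
All terms are positive. Therefore $B=U_0+xS\ge U_0$, $S\le B/\pi^2$, and
$$
\frac{B-B_0}{d}=\sum_{k\ge1}\frac{2a_k}{(a_k-x)(a_k-x_0)^2}\le\frac{B}{\pi^2-x_0}.
$$
Now $2\lambda\delta+d=-2\lambda d(B-B_0)$ and $xS^2\le(B-U_0)B/\pi^2$. By \eqref{eq:first} and \eqref{eq:second},
$$
\frac{\Phi}{B^2d^2}\ge\frac{U_0}{B}\Big(1-\sigma^2-\frac{2\lambda}J\Big)+\Big(1-\frac{U_0}B\Big)A_2\ge0 .
$$

{\sc Step 3: $x>\pi^2$.} Since $x(U-U_0)=-(\delta+U_0d)$,
$$
\Phi=(1-\sigma^2)\delta^2+2\lambda\delta+(x-x_0)-\frac{m^2}{x}\big(\delta+U_0(x-x_0)\big)^2 .
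$$
Regard $\delta\in\R$ as an independent variable. The derivative of the right side in $x$ is $1-\sigma^2+m^2(\delta-U_0x_0)^2/x^2>0$, so it suffices to consider $x=\pi^2$. There the right side is $A_2\delta^2+2A_1\delta+A_0$, with
$$
A_1=\lambda-\frac{m^2J}{\pi^2},\qquad A_0=\pi^2(1-\xi)\big(1-\sigma^2(1-\xi)\big).
$$
As $0\le m^2J/\pi^2\le3/4<2\lambda$, we have $|A_1|\le\lambda$. If $\theta\le\pi/2$, then $A_0\ge9\pi^2/16>5.5$, so $A_0A_2>9/4\ge\lambda^2$. If $\theta>\pi/2$, we use that $t(1-4t/9)$ increases on $[0,1]$ to get $A_0\ge\pi^2\cdot\frac7{16}\cdot\frac{29}{36}>3.4$, so $A_0A_2>1>\lambda^2$. In both cases the quadratic is positive. \fin

\begin{theo}[Circle bounds for a nonlinear synapse]\label{th:synapse}
Let $h$ satisfy {\rm(H)}, let $G$ be nondecreasing and $1$-Lipschitz, and let $y$ be Lipschitz on a bounded interval $[t_0,t_1]$. Put $u=G(y)$ and
$$
Z(t)=\int_{t_0}^th(t-s)u'(s)\,ds .
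$$
Then $(y',Z)$ is admissible in $L^2(t_0,t_1)$. Moreover, $(v,zv)$ is admissible in $\C=\R^2$ for all $v\in\C$ and $z\in\Omega$.
\end{theo}
\proof Fix $0<\theta<\theta_*$ and extend $y$ by constants outside $[t_0,t_1]$. It suffices to prove $\|Z-cy'\|\le R\|y'\|$ in $L^2(\R)$, because restriction to $(t_0,t_1)$ does not change the right side.

Let $\mu=-dh$ on $(0,\infty)$. Then $h$ is the average of the kernels $a^{-1}{\bf 1}_{(0,a)}$ with respect to the probability measure $a\,\mu(da)$. By Minkowski's inequality and a rescaling of time, we may assume $h=\frac12{\bf 1}_{(0,2)}$.

With $\widehat f(\omega)=\int f(s)e^{-i\omega s}ds$ and $x=\omega^2$, we have $\widehat h=e^{-i\omega}\sin\omega/\omega$ and $i\omega\widehat{k_2}=1-\widehat h$. So, for almost every $\omega$,
$$
1=\widehat h\,(T+i\omega),\qquad \widehat{k_2}=\widehat h\,(1+i\omega U).
$$
Put
$$
w=y-u,\qquad Y=u'+qZ,\qquad N=(1-\sigma)u'+m\,k_2*u' .
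$$
Both $u$ and $w$ are nondecreasing functions of $y$. Hence $w'u'\ge0$ almost everywhere, and Lemma \ref{le:triangle} with \eqref{eq:sigma} gives $\pe{w'}N\ge0$. Therefore
\begin{align*}
\|y'+qZ\|^2&=\|Y\|^2+2\pe{w'}{N}+\|w'+Y-N\|^2-\|Y-N\|^2\\
&\ge\|Y\|^2-\|Y-N\|^2 .
\end{align*}
The last expression is a quadratic form in $u'$ alone. Since $q+T=\lambda+\delta$ and $q+\sigma T_0-m=0$,
$$
\widehat Y=(\lambda+\delta+i\omega)\widehat Z,\qquad
\widehat Y-\widehat N=\big(\sigma\delta-i\omega m(U-U_0)\big)\widehat Z .
$$
Thus $|\widehat Y|^2-|\widehat Y-\widehat N|^2=(\lambda^2+x_0+\Phi)|\widehat Z|^2$. Lemma \ref{le:Phi} and Plancherel's theorem give
\begin{equation}
\|y'+qZ\|^2\ge(\lambda^2+x_0)\|Z\|^2 .
\label{eq:key}
\end{equation}

It remains to identify the disc. Let $r=\sin\theta/\theta$, so that $r^{-2}=x_0+T_0^2$. Then $q=\lambda U_0/r^2$ and $\lambda^2+x_0-q^2=\lambda(1+U_0T_0)/r^2$. With $W=Z/r$, inequality \eqref{eq:key} divided by $\lambda$ reads
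$$
(1+U_0T_0)\|W\|^2-\frac{2U_0}{r}\pe{y'}W-(1-U_0T_0)\|y'\|^2\le0 .
$$
For $\psi=\Psi(\theta)$ we have $U_0T_0=\tan\psi\cot\theta$ and $U_0/r=\tan\psi/\sin\theta$, so this is \eqref{eq:disc}.

Finally, $\Phi\ge0$ implies $|1+q\widehat h(\omega)|^2\ge(\lambda^2+x_0)|\widehat h(\omega)|^2$. By the same computation, $\zeta(\omega)=\overline{\widehat h(\omega)}$ lies in the disc for $0<\omega<\pi$. The disc is closed, convex and contains $0$, so it contains $\Omega$. \fin

\section{Dynamics of the series-parallel circuits}

We now propagate the circle bounds through the circuit. Discs are used in this way in \cite{CFS,Pa}; here we must choose them so that nothing is lost at any junction.

To a block $\cA$ we attach a polynomial $P_\cA$. It is $\ell_ez_e$ for a single synapse, and it is multiplicative in series and additive in parallel. For a circuit, $P=P_\cA P_\cB$.

A \emph{configuration} on a block is a family of vectors $v_k$, $Z_e$ in a real Hilbert space such that each pair $(v_{j(e)},Z_e/\ell_e)$ is admissible and $v_k=\sum_{e\to k}Z_e$ at every cell other than the entrance. A configuration that vanishes at the entrance vanishes everywhere. By Theorem \ref{th:synapse}, any choice of $z_e\in\Omega$ gives a configuration in $\C$ with arbitrary entrance vector $v$ and exit vector $P_\cA(z)v$.

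\begin{lemma}\label{le:block}
For each block $\cA$ there is a constant $M$ with the following property. For every $0<\nu<\pi$ there is a point $z_\cA(\nu)=re^{i\theta}$, with $r>0$, such that for $\psi=\nu-\theta$:
\begin{itemize}
\item[a)] $0<2\psi\le\theta\le M\psi$;
\item[b)] $z_\cA(\nu)=P_\cA(z)$ for some $z_e=\zeta(\theta_e)$ with $0<\theta_e<\theta_*$;
\item[c)] the entrance and exit vectors of every configuration obey $D(z_\cA(\nu),\psi)$.
\end{itemize}
This point is unique and depends continuously on $\nu$. We write $r_\cA(\nu)$, $\theta_\cA(\nu)$, $\psi_\cA(\nu)$ for $r$, $\theta$, $\psi$.
\end{lemma}
\proof Uniqueness and continuity follow from a)--c). Indeed, the compact set $\{P_\cA(z):z_e\in\Omega\}$ contains $z_\cA(\nu)$ and lies in $D(z_\cA(\nu),\psi)$. So $z_\cA(\nu)$ is the only point of this set at which ${\rm Re}(e^{-i\nu}\,\cdot\,)$ is maximal. We prove a)--c) by induction, noting that a) means $2\nu/3\le\theta\le M\nu/(M+1)$.

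{\sc One synapse.} Take $\ell_e\zeta(\theta)$, where $\theta+\Psi(\theta)=\nu$. Since $\theta/3\le1/\theta-\cot\theta\le\tan(\theta/2)$ and $\arctan(\theta/3)\ge\theta/4$ for $\theta\le3$, a) holds with $M=4$. Properties b) and c) hold by definition.

{\sc Parallel connection.} Use indices $1,2$ for the two blocks, with a common $M$. Take
$$
z_\cA(\nu)=z_1(\nu)+z_2(\nu)=(c_1+c_2)+(R_1+R_2)e^{i\nu}.
$$
Its argument lies between $\theta_1(\nu)$ and $\theta_2(\nu)$, which gives a). Property b) is clear, and c) is the triangle inequality.

{\sc Series connection.} The continuous map $s\mapsto\nu-\theta_2(\nu-\theta_1(s))$ sends $[\nu/(M+1),\nu]$ into itself. Let $\nu_1$ be a fixed point and $\nu_2=\nu-\theta_1(\nu_1)$. Evaluate the functions of the block $i$ at $\nu_i$. Then
$$
\psi_1=\psi_2=\nu-\theta_1-\theta_2\doteq\psi .
$$
The point $z_\cA(\nu)=z_1z_2$ satisfies b), and a) with the constant $2M$.

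Let $v$, $r_1W$ and $r_1r_2X$ be the vectors of a configuration at the entrance, the junction and the exit. Adding the two inequalities \eqref{eq:disc} gives
$$
\cot\psi\,\big(\|X\|^2-\|v\|^2\big)+E_{\theta_1}(v,W)+E_{\theta_2}(W,X)\le0 .
$$
The coefficient of $\|W\|^2$ is $\cot\theta_1+\cot\theta_2$, which is positive since $\theta_1+\theta_2<\pi$. Completing the square, we find
$$
\min_W\big[E_{\theta_1}(v,W)+E_{\theta_2}(W,X)\big]=E_{\theta_1+\theta_2}(v,X),
$$
and c) follows. \fin

\begin{lemma}\label{le:close}
For a circuit with blocks $\cA$, $\cB$ there are $\nu,\nu'\in(0,\pi)$ with
\begin{equation}
\psi_\cA(\nu)=\psi_\cB(\nu'),\qquad\theta_\cA(\nu)+\theta_\cB(\nu')=\pi .
\label{eq:match}
\end{equation}
For any such pair, $z_\cA(\nu)z_\cB(\nu')=-\varrho$. Moreover, if a configuration on $\cA$ followed by $\cB$ has entrance vector $v\ne0$ and exit vector $-tv$, then $t\le\varrho$.
\end{lemma}
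\proof Put $\nu'=\pi-\nu+2\psi_\cA(\nu)\in(0,\pi)$ and $f(\nu)=\psi_\cA(\nu)-\psi_\cB(\nu')$. For both blocks, $s/(M+1)\le\psi(s)\le s/3$. As $\nu\to0$ we have $\psi_\cA(\nu)\to0$ and $\nu'\to\pi$, so $f<0$ near $0$. On the other hand,
$$
f(\nu)\ge\psi_\cA(\nu)-\frac{\nu'}3\ge\frac13\Big(\frac{\nu}{M+1}-(\pi-\nu)\Big),
$$
which is positive near $\pi$. At a zero of $f$ we have \eqref{eq:match}.

Now take any pair satisfying \eqref{eq:match}. Write $\theta=\theta_\cA$, $\psi=\psi_\cA$ and $\varrho_0=r_\cA r_\cB$. Suppose that a configuration has vectors $v\neq0$, $r_\cA W$ and $-tv$ at the entrance, the junction and the exit, with $t>\varrho_0$. Then $W\ne0$.

The vectors $Z$ for which $(r_\cA W,Z)$ obeys the disc of $\cB$ form a ball. This ball contains $-tv$ and has $0$ in its interior, so $-\varrho_0v$ is an interior point. By \eqref{eq:disc},
\begin{align*}
\cot\psi\,\big(\|W\|^2-\|v\|^2\big)+E_\theta(v,W)&\le0,\\
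\cot\psi\,\big(\|v\|^2-\|W\|^2\big)+E_{\pi-\theta}(W,-v)&<0 .
\end{align*}
The two left sides add up to zero, a contradiction. Hence $t\le\varrho_0$.

Applied to the configurations in $\C$, this gives $\varrho\le\varrho_0$. Lemma \ref{le:block} b) gives $\varrho\ge\varrho_0$. \fin

\begin{theo}[The sharp threshold]\label{th:main}
Consider a series-parallel circuit with gains $\ell_e$, and let $\varrho$ be given by \eqref{eq:rho}.
\begin{itemize}
\item[a)] If $\varrho<1$, then \eqref{eq:model} is globally stable for all kernels satisfying {\rm(H)} and all responses satisfying {\rm(G)}.
\item[b)] If $\varrho\ge1$, there are rectangular kernels, and smooth strictly increasing responses that satisfy {\rm(G)} and are linear near $0$, for which \eqref{eq:model} with $b=0$ has nonconstant sinusoidal solutions.
\end{itemize}
\end{theo}
\proof a) We first claim that there is a constant $C$ such that
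\begin{equation}
\sum_k\|v_k\|\le C\sum_k\Big\|v_k-\sum_{e\to k}\alpha_eZ_e\Big\|
\label{eq:coercive}
\end{equation}
whenever all pairs $(v_{j(e)},Z_e/\ell_e)$ are admissible. The vectors span a space of bounded dimension, so we may work in a fixed Euclidean space. The admissible families with $\sum_k\|v_k\|=1$ then form a compact set. If the right side vanished for one of them, we would have a nonzero configuration on $\cA$ followed by $\cB$ with entrance vector $v_o$ and exit vector $-v_o$. This contradicts Lemma \ref{le:close}. The claim follows by compactness and homogeneity.

Let $V$ be an entire solution and $u_e=G_e(V_{j(e)})$. Given $t_0$, for almost every $t>t_0$ we have
$$
V_k'(t)=\sum_{e\to k}\alpha_e\big(Z_e(t)+\eta_e(t)\big),\qquad Z_e(t)=\int_{t_0}^th_e(t-s)u_e'(s)\,ds,
$$
where $\eta_e$ is the same integral over $(-\infty,t_0)$. With $\mu_e=-dh_e$, Fubini's theorem gives
\begin{equation}
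\eta_e(t_0+s)=\int_{(s,\infty)}\big(u_e(t_0)-u_e(t_0+s-a)\big)\,\mu_e(da).
\label{eq:eta}
\end{equation}
In particular $|\eta_e(t_0+s)|\le2\|u_e\|_\infty h_e(s)$. So the norms of $\eta_e$ in $L^1(t_0,\infty)$ and $L^2(t_0,\infty)$ are bounded independently of $t_0$. By dominated convergence, they tend to zero as $t_0\to-\infty$ provided that
\begin{equation}
\lim_{t\to-\infty}\big(u_e(t+a)-u_e(t)\big)=0\quad\text{for every }a\in\R .
\label{eq:slow}
\end{equation}

We apply Theorem \ref{th:synapse} and \eqref{eq:coercive} in $L^2(t_0,t_1)$ and let $t_1\to\infty$. This gives
\begin{equation}
\sum_k\|V_k'\|_{L^2(t_0,\infty)}\le C\sum_e\|\eta_e\|_{L^2(t_0,\infty)} .
\label{eq:energy}
\end{equation}
Letting $t_0\to-\infty$, we find $V'\in L^2(\R)$. Then \eqref{eq:slow} holds, so the right side of \eqref{eq:energy} in fact tends to zero. Thus $V$ is constant, and Lemma \ref{le:liouville} applies.

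b) By Lemmas \ref{le:block} and \ref{le:close}, $P(z)=-\varrho$ for some $z_e=\zeta(\theta_e)$ with $\theta_e>0$. Let $h_e$ be rectangular of width $2\theta_e$, so that $h_e*e^{-it}=z_ee^{-it}$. Put $\gamma_e=\ell_e/\varrho$ if $e$ starts at $o$, and $\gamma_e=\ell_e$ otherwise.

Every cycle has exactly one synapse starting at $o$, so replacing $\ell_e$ by $\gamma_e$ changes $P(z)$ to $-1$. The system with responses $\gamma_ey$ therefore has a solution $v_ke^{-it}$ with $v_o=1$. Choose smooth strictly increasing $G_e$ satisfying (G) and equal to $\gamma_ey$ on $[-1,1]$. Then $\varepsilon\,{\rm Re}(v_ke^{-it})$ solves \eqref{eq:model} for small $\varepsilon$. \fin

\begin{coro}[Single loops]\label{co:loop}
A negative loop of $n\ge2$ cells is globally stable for all kernels and responses satisfying {\rm(H)} and {\rm(G)} if and only if $\ell_1\cdots\ell_n<L_n$. For the gate \eqref{eq:gate} the condition is $\ell_1\ell_2<\pi^2/4$.
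\end{coro}
\proof If $P(z)<0$, the arguments of the $z_e$ add up to at least $\pi$. The function $\log(\sin\theta/\theta)$ is concave and decreasing on $[0,\pi)$. So the maximum in \eqref{eq:rho} is attained at $z_e=\zeta(\pi/n)$, and $\varrho=\ell_1\cdots\ell_n/L_n$. \fin

\begin{coro}[The mid-brain gate]
For the mid-brain gate of Remark \ref{rem:gates}, let $K_2$ and $K_3$ be the products of the gains along the cycles of lengths two and three. Then $\varrho$ is positive and homogeneous of degree one in $(K_2,K_3)$. It equals $1$ if and only if there are $\theta_0,\theta_1,\theta_2\in(0,\theta_*)$ with
$$
\theta_1+\Psi(\theta_1)=2\theta_2+\Psi(\theta_2)=\pi-\theta_0+\Psi(\theta_0),
$$
$$
\zeta(\theta_0)\big(K_2\,\zeta(\theta_1)+K_3\,\zeta(\theta_2)^2\big)=-1 .
$$
\end{coro}
\proof In the construction of Lemma \ref{le:block}, the two branches of $\cB$ have the same $\nu'$. The two synapses of the long branch have the same $\psi$, hence the same angle $\theta_2$. The displayed equations then state \eqref{eq:match} and $z_\cA z_\cB=-1$, and Lemma \ref{le:close} applies. \fin

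\begin{rem}\rm
Below the threshold, a steady stimulus leads to a steady level of pain after any transient, however violent. This conclusion needs no knowledge of the time scales or of the shapes of the kernels. Theorem \ref{th:main} does not cover arbitrary graphs: two loops sharing only one cell, for example, are outside our class. \fin
\end{rem}

\section{Rhythmic solutions and the shape of the kernels}

The oscillations above $L_n$ do not depend on exactly linear responses. They also occur for the hyperbolic tangent, the sigmoid used in \cite{BCS,DD}. We use a cone of symmetric functions, as Chow, Diekmann and Mallet-Paret \cite{CDM} did for a scalar equation.

\begin{prop}\label{pr:tanh}
Let $n\ge2$, $\ell>0$ and $\ell^n>L_n$. The negative loop of $n$ cells with a common rectangular kernel, responses $\ell\tanh$ and $b=0$ has a nonconstant periodic solution.
\end{prop}
\proof Let $\theta=\pi/n$ and rescale time so that the width is $2\theta$. Put $Ku(t)=(2\theta)^{-1}\int_{t-\theta}^{t+\theta}u$. Order the continuous even functions with $u(t+\pi)=-u(t)$ by their values on $[0,\pi/2]$. They are odd about $\pi/2$, so for $0\le t\le\pi/2$ the integral reduces to one over
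$$
[t-\theta,\ \min(t+\theta,\pi-t-\theta)]\subset[-\pi/2,\pi/2].
$$
Hence $X\mapsto K(\ell\tanh X)$ preserves this class and its order.

Since $K\cos=(\sin\theta/\theta)\cos$ and $\ell\sin\theta/\theta>1$, the iterates of $\varepsilon\cos t$ increase when $\varepsilon>0$ is small. They are uniformly bounded and Lipschitz, so they converge to a nonzero fixed point $X$. Then $V_k(t)=X(t-k\theta)$, $0\le k<n$, is a solution. \fin

\begin{rem}\rm
The constant $L_n$ remains optimal for smooth, positive, strictly decreasing kernels. Let $\ell^n>L_n$, and take such an $h$ close in $L^1$ to the rectangular kernel of width $2\pi/n$. At some $\omega$ near $1$, $\widehat h(\omega)$ has argument $-\pi/n$ and modulus greater than $1/\ell$. Responses of slope $1/|\widehat h(\omega)|$ near $0$ then give a sinusoidal solution. \fin
\end{rem}

For the two-cell gate, convexity of the kernels removes the threshold, apart from a degenerate case.

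\begin{theo}[Convex kernels]\label{th:convex}
Assume {\rm(H)} and {\rm(G)}. If $h_1$ and $h_2$ are convex on $(0,\infty)$ and one of them is strictly convex on some interval, then \eqref{eq:gate} is globally stable for all gains.
\end{theo}
\proof The argument is symmetric in the two kernels, so let $h_1$ be strictly convex on an interval $I$. Let $V$ be an entire solution, and define $u_e$, $Z_e$, $\eta_e$ as in the proof of Theorem \ref{th:main}. Then $V_\rI'=Z_1+\eta_1$ and $-V_\rT'=Z_2+\eta_2$. In $L^2(t_0,t_1)$ this gives
$$
\pe{V_\rT'}{Z_1}+\pe{V_\rI'}{Z_2}=-\pe{V_\rT'}{\eta_1}-\pe{V_\rI'}{\eta_2}.
$$

By convexity, $h_e=\int a\,k_a\,h_e''(da)$ with a nonnegative measure $h_e''$. Apply Lemma \ref{le:triangle} with $F$ the identity and with $y$ the potential frozen outside $[t_0,t_1]$. Both terms on the left are nonnegative. Moreover, the inner integral in \eqref{eq:triangle} is at least $(u(s+a)-u(s))^2/(2\ell_e)$. Since $V'$ is bounded, letting $t_1\to\infty$ yields
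\begin{equation}
\int\!\!\int_{t_0}^\infty\big(u_1(s+a)-u_1(s)\big)^2ds\,h_1''(da)\le C\sum_{e=1,2}\|\eta_e\|_{L^1(t_0,\infty)} .
\label{eq:dissipation}
\end{equation}

The right side is bounded in $t_0$. So for $h_1''$-almost every $a$ the Lipschitz function $u_1(\cdot+a)-u_1$ lies in $L^2(\R)$, and hence tends to zero at $-\infty$. The numbers $a$ with this last property form a closed subgroup of $\R$. It contains the support of $h_1''$, hence $I$, and so it is $\R$.

Thus \eqref{eq:slow} holds for $u_1$. It passes to $V_\rI=b_\rI+h_1*u_1$ and then to $u_2$. The right side of \eqref{eq:dissipation} therefore tends to zero as $t_0\to-\infty$, and every $a\in I$ is a period of $u_1$. So $u_1$, $V_\rI$ and $V_\rT$ are constant, and Lemma \ref{le:liouville} applies. \fin

Some strictness is needed: $\widehat{k_2}(\pi)=1/(i\pi)$, so the linear gate with $h_1=h_2=k_2$ oscillates when the product of its slopes is $\pi^2$.

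For the linearized gate, convexity can be replaced by strict positive definiteness. Our last result shows that this fails for the nonlinear gate. It realizes, with a nonexponential kernel, the possibility raised in \cite{BS,DD}: a rhythm that no loss of linear stability announces.

\begin{theo}[A rhythm without linear instability]\label{th:hidden}
There are a continuous, positive, strictly decreasing kernel $h$ satisfying {\rm(H)}, and a smooth response $G$ satisfying {\rm(G)} for some gain, such that:
\begin{itemize}
\item[a)] for every $\gamma\ge0$, the equation $1+\gamma\big(\int_0^\infty h(s)e^{-ps}ds\big)^2=0$ has no root with ${\rm Re}\,p\ge0$;
\item[b)] the gate \eqref{eq:gate} with $h_1=h_2=h$, $G_1=G_2=G$ and $b=0$ has a nonconstant periodic solution.
\end{itemize}
By a), the stationary state of this gate is linearly stable for every constant input.
\end{theo}
\proof The mass of the kernel can be moved into $G$, so we do not normalize it. Let
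$$
h(s)=\Big(1-\frac s{2\pi}\Big)_+\Big(1+\frac{\cos3s}{20}\Big)+\frac{e^{-s}}{40}.
$$
On $(0,2\pi)$ the derivative of the first term is at most $(6\pi-19)/(40\pi)<0$. So $h$ is strictly decreasing.

a) For $\kappa\ge0$, the even extension of the first term times $e^{-\kappa|s|}$ is a product of positive definite functions, so its Fourier transform is nonnegative. The second term contributes a strictly positive transform. Hence the Laplace transform of $h$ has positive real part for ${\rm Re}\,p\ge0$, and its square is never a negative real number.

b) For $\omega>0$ and bounded $u$ with $u(t+\pi)=-u(t)$, put
$$
K_\omega u(t)=\int_0^\infty h(s)\,u\Big(t+\frac\pi2-\omega s\Big)ds=\int_0^\pi H_\omega(s)\,u\Big(t+\frac\pi2-s\Big)ds,
$$
where $H_\omega(s)=\omega^{-1}\sum_{k\ge0}(-1)^kh\big((s+k\pi)/\omega\big)$. It suffices to find an odd $G$ and a nonzero antiperiodic $y$ with $y=K_\omega G(y)$. Indeed, $V_\rT(t)=y(\omega t)$ and $V_\rI(t)=y(\omega t-\pi/2)$ then solve \eqref{eq:gate}.

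Let $u_0=\sign\sin t$, so that $K_\omega u_0(0)=\int_0^\infty h(s)\sign(\cos\omega s)\,ds$. This is positive for some small $\omega=\omega_0\in(0,1)$. For $\omega=1$, symmetry about $s=\pi$ gives
$$
K_1u_0(0)\le\frac12\int_0^{2\pi}\Big(1+\frac{\cos3s}{20}\Big)\sign(\cos s)\,ds+\frac1{40}=-\frac1{30}+\frac1{40}<0 .
$$
The function $H_\omega(s)$ is continuous and positive for $(s,\omega)\in[0,\pi]\times[\omega_0,1]$. Let $H_->0$ and $H_+$ be its minimum and maximum there.

Let $\mathcal U$ be the set of antiperiodic functions that are nondecreasing on $(-\pi/2,\pi/2)$ and equal $\sign t$ for $\beta<|t|<\pi/2$. It is convex and compact in $L^1(-\pi/2,\pi/2)$. We fix $\beta>0$ so small that $H_-(\pi/2-2\beta)\ge2H_+\beta$ and
\begin{equation}
K_1u(0)<0<K_{\omega_0}u(0)\quad\text{for all }u\in\mathcal U .
\label{eq:signs}
\end{equation}
For $u\in\mathcal U$ and $\omega\in[\omega_0,1]$, the function $y=K_\omega u$ satisfies
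$$
y'(t)=\int_{(t-\pi/2,\,t+\pi/2)}H_\omega\Big(t+\frac\pi2-s\Big)\,du(s)
$$
almost everywhere. Hence $|y'|\le2H_+$, and $y'\ge2H_-$ for $|t|<\pi/2-\beta$.

Choose $G$ smooth, odd and nondecreasing, with $G=1$ on $[2H_-\beta,\infty)$. Given $(u,\omega)$, let $\widetilde u\in\mathcal U$ be equal to $G(y-y(0))$ on $[-\beta,\beta]$, and let $\widetilde\omega$ be the point of $[\omega_0,1]$ nearest to $\omega+y(0)$. This defines a continuous map of $\mathcal U\times[\omega_0,1]$ into itself. By Schauder's theorem it has a fixed point, and \eqref{eq:signs} forces $y(0)=0$ there.

The lower bound on $y'$ and antiperiodicity now give $y\ge2H_-\beta$ on $[\beta,\pi/2-\beta]$ and on $[\pi/2+\beta,\pi-\beta]$. Between these intervals,
$$
y\ge2H_-(\pi/2-\beta)-4H_+\beta\ge2H_-\beta .
$$
So $G(y)=1=u$ almost everywhere on $(\beta,\pi-\beta)$, and $G(y)=u$ on $[-\beta,\beta]$ by construction. Thus $y=K_\omega G(y)$. \fin

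\begin{rem}\rm
We do not claim that the periodic solutions of this section are attracting. Their existence is enough to rule out global stability. \fin
\end{rem}

\begin{thebibliography}{NWE}

\bibitem[An]{An} an der Heiden, U. (1980). \textit{Analysis of Neural Networks}. Lecture Notes in Biomathematics, \textbf{35}. Springer, Berlin.

\bibitem[AS]{AS} Arcak, M., and Sontag, E. D. (2006). Diagonal stability of a class of cyclic systems and its connection with the secant criterion. \textit{Automatica}, \textbf{42}, 1531--1537.

\bibitem[BCS]{BCS} Britton, N. F., Chaplain, M. A. J., and Skevington, S. M. (1996). The role of N-methyl-D-aspartate (NMDA) receptors in wind-up: a mathematical model. \textit{IMA J. Math. Appl. Med. Biol.}, \textbf{13}, 193--205.

\bibitem[BS]{BS} Britton, N. F., and Skevington, S. M. (1989). A mathematical model of the gate control theory of pain. \textit{J. Theor. Biol.}, \textbf{137}, 91--105.

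\bibitem[CFS]{CFS} Chaffey, T., Forni, F., and Sepulchre, R. (2023). Graphical nonlinear system analysis. \textit{IEEE Trans. Automat. Control}, \textbf{68}, 6067--6081.

\bibitem[CC]{CC} Chen, C., Chen, W., Zhao, D., Khong, S. Z., and Qiu, L. (2021). The singular angle of nonlinear systems. arXiv:2109.01629.

\bibitem[CDM]{CDM} Chow, S.-N., Diekmann, O., and Mallet-Paret, J. (1985). Stability, multiplicity and global continuation of symmetric periodic solutions of a nonlinear Volterra integral equation. \textit{Japan J. Appl. Math.}, \textbf{2}, 433--469.

\bibitem[DD]{DD} D\'{\i}az, G., and D\'{\i}az, J. I. (2025). A bang-bang optimal control for a nonlinear system modeling the Gate Control Theory of Pain. arXiv:2501.14821.

\bibitem[Fi]{Fi} Fitts, R. E. (1966). Two counterexamples to Aizerman's conjecture. \textit{IEEE Trans. Automat. Control}, \textbf{11}, 553--556.

\bibitem[Ka]{Ka} Kalman, R. E. (1957). Physical and mathematical mechanisms of instability in nonlinear automatic control systems. \textit{Trans. ASME}, \textbf{79}, 553--566.

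\bibitem[LN]{LN} Levin, J. J., and Nohel, J. A. (1964). On a nonlinear delay equation. \textit{J. Math. Anal. Appl.}, \textbf{8}, 31--44.

\bibitem[Lo]{Lo} Londen, S.-O. (1973). On a nonlinear Volterra integral equation. \textit{J. Differential Equations}, \textbf{14}, 106--120.

\bibitem[MW]{MW} Melzack, R., and Wall, P. D. (1965). Pain mechanisms: a new theory. \textit{Science}, \textbf{150}, 971--979.

\bibitem[NWE]{NWE} Nordb\o, \O., Wyller, J., and Einevoll, G. T. (2007). Neural network firing-rate models on integral form. \textit{Biol. Cybern.}, \textbf{97}, 195--209.

\bibitem[OS]{OS} O'Shea, R. P. (1967). An improved frequency time domain stability criterion for autonomous continuous systems. \textit{IEEE Trans. Automat. Control}, \textbf{12}, 725--731.

\bibitem[Pa]{Pa} Pates, R. (2023). A generalisation of the secant criterion. arXiv:2305.02088.

\bibitem[So]{So} Sontag, E. D. (2006). Passivity gains and the ``secant condition'' for stability. \textit{Systems Control Lett.}, \textbf{55}, 177--183.

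\bibitem[Th]{Th} Thron, C. D. (1991). The secant condition for instability in biochemical feedback control, I and II. \textit{Bull. Math. Biol.}, \textbf{53}, 383--424.

\bibitem[TO]{TO} Tyson, J. J., and Othmer, H. G. (1978). The dynamics of feedback control circuits in biochemical pathways. \textit{Prog. Theor. Biol.}, \textbf{5}, 1--62.

\bibitem[ZF]{ZF} Zames, G., and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. \textit{SIAM J. Control}, \textbf{6}, 89--108.

\end{thebibliography}
\end{document}
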